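# Uniqueness up to Absolute Value Permutation in $l_p$ Minimization with Euclidean Noise, for All but Finitely Many $0<p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|X\|_p^p$, $0<p<1$, subject to a feasible constraint $\|AX-b\|_2\le\varepsilon$, where $A$ is a real or complex $m\times n$ matrix and $\varepsilon\ge0$. For real data and $\varepsilon=0$, Li, Peng, and Yue showed that the sparsest optimal solution is unique up to absolute value permutation when $p$ is small. We prove that, for all $A$, $b$, and $\varepsilon$, all optimal solutions agree up to absolute value permutation except at no more than $2^{Cm^2}n^{4m}$ values of $p\in(0,1)$, where $C$ is an absolute constant. Off a finite set of exponents they form finitely many analytic curves with fixed supports, and for small $p$ they are sparsest. For real data of a given size, the qualitative conclusions also hold with an $l_q$ constraint for all but finitely many $q\in[1,\infty]$. For a general semialgebraic norm, uniqueness can fail at every $p\in(0,1)$.

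## 1. Introduction

A basic task in sparse recovery is to find a vector with few nonzero entries that explains given measurements. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{m\times n}$, $b\in\mathbb F^m$, $\varepsilon\ge0$, and $q\in[1,\infty]$. We assume throughout that
$$\mathcal X=\{X\in\mathbb F^n:\|AX-b\|_q\le\varepsilon\}$$
is nonempty. Its sparsest points solve
$$(P_0)\qquad \min_X\ \|X\|_0\quad\text{s.t.}\quad X\in\mathcal X, \tag{1}$$
where $\|X\|_0$ counts the nonzero entries. A common substitute is
$$(P_p)\qquad \min_X\ \|X\|_p^p=\sum_{i=1}^n|x_i|^p\quad\text{s.t.}\quad X\in\mathcal X,\qquad 0<p<1. \tag{2}$$

For a real system $AX=b$, Li, Peng, and Yue [1] obtained a constant $\gamma(A,b)>0$ below which three things hold. Sparsity is monotone in $p$, the sparsest optimal solution is unique up to a permutation of its absolute values, and optimal solutions persist on intervals of exponents. Fung and Mangasarian [2] and Peng, Yue, and Li [3] showed that $(P_p)$ solves $(P_0)$ for small $p$ under real linear constraints. The closest later work is that of Yang, Chen, and Xiang [4]. For real data and $q\in\{1,\infty\}$, they showed that all optimal solutions lie in one finite set and that the optimal set is constant for small $p$. For $q=2$ they left open whether the optimal set is even finite [4, Remark 2.2 of the arXiv version].

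These results concern polyhedra, where one can compare finitely many vertices that do not depend on $p$. With Euclidean noise or complex data the optimal solutions generally move with $p$. Two different moving solutions might then have the same value on a whole interval of exponents, and Example 2 shows that this happens for a suitable convex constraint. We prove that it does not happen in either of the following cases.

**(E)** $q=2$, and $\mathbb F=\mathbb R$ or $\mathbb C$.

**(R)** $\mathbb F=\mathbb R$ and $q\in[1,\infty]\setminus Q_{m,n}$. Here $Q_{m,n}\subset(1,\infty)$ is a finite set that depends only on $m,n$ and contains no fraction whose numerator in lowest terms is even.

In both cases, for all $A$, $b$, and $\varepsilon$, the following conclusions hold.

(1) For all sufficiently small $p$, every optimal solution to $(P_p)$ solves $(P_0)$ (Theorem 11).

(2) For all but finitely many $p\in(0,1)$, the optimal solution to $(P_p)$ is unique up to absolute value permutation (Corollary 9). In case (E) there are at most $2^{Cm^2}n^{4m}$ exceptions, where $C$ is an absolute constant (Theorem 10).

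(3) There are points $0=t_0<t_1<\dots<t_N=1$, with $N$ bounded in terms of $m,n$ alone, such that on each $(t_{j-1},t_j)$ uniqueness holds and the optimal solutions form finitely many analytic curves with fixed supports. For real data and $\varepsilon=0$ these curves are constant (Theorem 12).

Taking $\varepsilon=0$, $\mathbb F=\mathbb R$, and $\gamma=t_1$ gives the three conclusions of [1]. The main contribution is (2) for nonpolyhedral constraints, from which (3) follows. Conclusion (1) is a routine error bound argument, included for completeness.

The proof uses Ax's transcendence theorem [5]. Lemma 3 is a version for functions of the Schanuel property for powers due to Bays, Kirby, and Wilkie [6], and its proof adapts theirs. Harrison [7] has applied functional transcendence to equal sums of powers with a fixed irrational exponent. Lemma 6 uses the reweighted least squares idea of FOCUSS [8]. The last step of Theorem 5 adapts the classical argument that fibres of a Gauss map are linear (see [9]).

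## 2. Uniqueness and Sparsity of the Optimal Solutions

As in [1], $X$ is an *absolute value permutation* of $Y$ if $|X|=(|x_1|,\dots,|x_n|)$ is a permutation of $|Y|$. Products, quotients, powers, exponentials, and logarithms of vectors are taken entrywise. The columns of $A$ are $\alpha_1,\dots,\alpha_n$, and $A_S$ is the submatrix with columns in $S$. We write $\operatorname{td}$ for transcendence degree.

Optimal solutions exist because $\mathcal X$ is closed and the objective is coercive. If $0\in\mathcal X$, it is the only optimal solution, so we assume $0\notin\mathcal X$.

"Definable" means first-order definable, with real parameters, in the real field with exponentiation and restricted analytic functions. We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 1** (known results).

(a) (Ax [5].) *If $f_1,\dots,f_r$, $r\ge1$, are real analytic on an open interval and linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}_{\mathbb R}\mathbb R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+1$.*

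(b) (See [10, 11].) *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable choice function. Finitely many definable sets admit a compatible cylindrical decomposition into analytic cells. In particular, a definable map on an interval is analytic off a finite set.*

(c) (Khovanskii [12]; see [13].) *Let $g_1,\dots,g_r$ be exponentials of real polynomials of degree at most $2$ in $N$ variables. Consider finitely many polynomials of degree at most $\beta\ge1$ in these variables and the $g_i$. Their common zero set in $\mathbb R^N$ has at most $2^{r^2/2}(C_0N\beta)^{N+r}$ connected components, where $C_0$ is absolute.*

(d) (Łojasiewicz inequality; see [11, 14].) *Let $f,g$ be continuous on a compact set and definable in the real field with power functions. If $g^{-1}(0)\subset f^{-1}(0)$, then $|f|\le C|g|^\theta$ for some $C,\theta>0$.*

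We first show that convexity and definability alone do not give uniqueness.

**Example 2.** In $\mathbb R^8$ let $b=(3,\dots,3)$ and
$$Y=(1,1,1,1,2,2,2,2),\qquad Z(t)=(t,2t,2t,4t,t^{-1},t^{-1},t^{-1},t^{-1}).$$
Put $\Gamma=\{Y\}\cup Z([1/2,1])$, and let $B$ be the convex hull of $\Gamma\cup(2b-\Gamma)\cup[2,4]^8$. Then $B$ lies in the open positive orthant, and $B-b$ is the unit ball of a semialgebraic norm $\|\cdot\|_*$. We have $\|Y\|_p^p=4(1+2^p)$ and
$$\|Z(t)\|_p^p-\|Y\|_p^p=\bigl(t^{p/2}(1+2^p)-2t^{-p/2}\bigr)^2. \tag{3}$$
The right side vanishes at $t_p=(2/(1+2^p))^{1/p}\in(1/2,1)$. The other generators of $B$ have all entries at least $2$, so their values exceed $\|Y\|_p^p$. By concavity, both $Y$ and $Z(t_p)$ minimize $\|\cdot\|_p^p$ on $B$.

Now take the $8\times9$ matrix $A=(I_8\ \,0)$ and the constraint $\|AX-b\|_*\le1$. For every $p\in(0,1)$, the vectors $(Y,0)$ and $(Z(t_p),0)$ are optimal and sparsest. They are not absolute value permutations of each other, since $t_p<1$.

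We now prove the conclusions of the Introduction. In the next three statements $I$ is an open interval and $p$ is its coordinate function. Fields of functions are subfields of the field $\mathcal M$ of quotients of real analytic functions on $I$.

**Lemma 3.** *Let $u=(u_1,\dots,u_s)$ consist of real analytic functions on $I$ that are linearly independent over $\mathbb Q$. Constant functions are allowed. Then*
$$\operatorname{td}_{\mathbb R(p)}\mathbb R(p,e^u,e^{pu})\ge s. \tag{4}$$

*Proof.* Assume $s\ge1$. Let $V$ be the $\mathbb Q$-span of the $u_i$, and put
$$M=V+pV,\qquad r=\dim_{\mathbb Q}(M+\mathbb R)/\mathbb R,\qquad V_0=V\cap\mathbb R(p).$$
A bar denotes images in the $\mathbb R(p)$-vector space $\mathcal M/\mathbb R(p)$. Let $\ell$ be the dimension of the $\mathbb R(p)$-span of $\bar V$. We claim that $r\ge s+\ell$.

Let $D$ be a $\mathbb Q$-complement of $\bar V\cap p\bar V$ in $\bar V$. Then $\dim_{\mathbb Q}\bar M=\dim_{\mathbb Q}\bar V+\dim_{\mathbb Q}D$. Modulo the $\mathbb R(p)$-span of $D$, the image of $\bar V$ is a finite-dimensional $\mathbb Q$-space stable under multiplication by $p^{-1}$. It must be zero, because a nonzero element $f$ would give infinitely many independent elements $p^{-j}f$. Hence $\ell\le\dim_{\mathbb Q}D$, and
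$$\dim_{\mathbb Q}\bar M\ge s-\dim_{\mathbb Q}V_0+\ell. \tag{5}$$

Write $V_0=V_1\oplus V_2$, where $V_1$ consists of the elements that vanish at infinity. Suppose $f+pg$ is constant, with $f\in V_1$ and $g\in V_2$. Then $g$ vanishes at infinity, so $g=0$, and then $f=0$. Thus $(f,g)\mapsto f+pg$ embeds $V_0$ into the kernel of the surjection $(M+\mathbb R)/\mathbb R\to\bar M$. With (5), this proves the claim.

Apply Lemma 1(a) to $r$ of the functions $u_i,pu_i$ that are independent modulo constants. The field $\mathbb R(p,u)$ is generated over $\mathbb R(p)$ by $\ell$ elements, so
$$s+\ell+1\le\operatorname{td}_{\mathbb R}\mathbb R(p,u,e^u,e^{pu})\le1+\ell+\operatorname{td}_{\mathbb R(p)}\mathbb R(p,e^u,e^{pu}).\qquad\square$$

Call an analytic curve $x:I\to(0,\infty)^k$ *rigid* if each $x_i$ is algebraic over $\mathbb R(x_1^p,\dots,x_k^p)$.

**Theorem 4.** *Let $x:I\to(0,\infty)^k$ and $y:I\to(0,\infty)^l$ be rigid. If $\sum_i x_i^p=\sum_j y_j^p$ on $I$, then $k=l$ and $y$ is a permutation of $x$.*

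*Proof.* The functions $\log x_i$ and $\log y_j$ generate a free abelian group. Let $u_1,\dots,u_s$ be a basis. Each $x_i^p$ and $y_j^p$ is a Laurent monomial in the $e^{pu_\nu}$, and each $e^{u_\nu}$ is a Laurent monomial in $x,y$. By rigidity, every $e^{u_\nu}$ is algebraic over $\mathbb R(e^{pu})$. Lemma 3 therefore shows that $e^{pu_1},\dots,e^{pu_s}$ are algebraically independent.

Distinct Laurent monomials in these functions are thus linearly independent. So each monomial occurs equally often in the two sums. Equal monomials correspond to equal functions $x_i=y_j$. $\square$

A *power arc* is a set $\{xe^{tv}:|t|<\delta\}$ with $x\in(0,\infty)^k$, $0\ne v\in\mathbb R^k$, and $\delta>0$. The *fibres* of a set $\mathcal N$ of pairs $(x,\tau)$ are the sets $\{x:(x,\tau)\in\mathcal N\}$ with $\tau$ fixed.

**Theorem 5.** *Let $\mathcal N\subset(0,\infty)^k\times(0,\infty)^k$ be semialgebraic. Assume that*
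$$\omega=\sum_i\tau_i\,\frac{dx_i}{x_i} \tag{6}$$
*vanishes along every $C^1$ curve in $\mathcal N$, and that no fibre of $\mathcal N$ contains a power arc. Then every analytic curve $x$ with $(x(p),x(p)^p)\in\mathcal N$ for all $p\in I$ is rigid.*

*Proof.* Put $\tau=x^p$, $d_0=\operatorname{td}_{\mathbb R}\mathbb R(\tau)$, and $d=\operatorname{td}_{\mathbb R}\mathbb R(x,\tau)$. Suppose that $d_0<d$.

First, we enlarge a piece of the curve to a $d$-dimensional manifold in $\mathcal N$. Among the $2k$ coordinates choose a transcendence basis $\xi=(\xi',\xi'')$, where $\xi'$ consists of $d_0$ of the $\tau_i$. For each remaining $\tau_i$ take its minimal polynomial over $\mathbb R(\xi')$. For each remaining $x_i$ take its minimal polynomial over $\mathbb R(\xi)$. Clear denominators. The derivative of each polynomial in its dependent variable is not identically zero along the curve.

Fix also finitely many polynomials whose signs define $\mathcal N$. Choose $p_0$ at which the above derivatives are nonzero, and at which every defining polynomial that is not identically zero along the curve is nonzero. The implicit function theorem gives a box $U'\times U''$ around $\xi(p_0)$ and an analytic embedding
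$$\phi:U'\times U''\to(0,\infty)^{2k},\qquad \phi(\xi(p))=(x(p),\tau(p))\ \text{ near }p_0.$$
Its coordinates are algebraic functions. Its $\tau$-part depends only on $\xi'$ and is an embedding of $U'$.

Every polynomial $R$ that vanishes along the curve vanishes on the image of $\phi$. Otherwise the nonzero algebraic function $h=R\circ\phi$ would satisfy an equation
$$a_0(\xi)+a_1(\xi)h+\dots+a_j(\xi)h^j=0$$
with polynomial coefficients and $a_0\ne0$. Restricting to the curve would give $a_0(\xi(p))\equiv0$, contrary to algebraic independence. After we shrink the box, all defining polynomials therefore have constant sign on the image of $\phi$, and this image lies in $\mathcal N$.

Second, we determine $d$. Let $\Lambda$ be the image of $\phi$ in the coordinates $u=\log x$, $\beta=\log\tau$. Let $L\subset\mathbb R^k$ be the subspace cut out by all integer linear relations among the functions $\log x_i(p)$. Its dimension $s$ is the dimension of their $\mathbb Q$-span. Each such relation gives the same monomial identity for $x$ and for $\tau$, and these identities persist on the image of $\phi$. Hence $\Lambda\subset L\times L$. Lemma 3 gives $d\ge s$.

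The form $\omega$ vanishes on $\Lambda$, and so does
$$d\omega=\sum_i\tau_i\,d\beta_i\wedge du_i. \tag{7}$$
This form is nondegenerate on $L\times L$, because $\langle v,v'\rangle_\tau=\sum_i\tau_iv_iv_i'$ is an inner product on $L$. It follows that $d=s$, and that every tangent space of $\Lambda$ equals its own $d\omega$-orthogonal complement in $L\times L$.

Finally, fix $\xi'\in U'$, and let $F\subset\Lambda$ be the image of $\{\xi'\}\times U''$. On $F$ the vector $\tau$ is constant. The $\beta$-components of the tangent vectors to $\Lambda$ at any point of $F$ form one and the same subspace $T\subset L$, of dimension $d_0<s$.

Choose $0\ne v\in L$ orthogonal to $T$ under $\langle\cdot,\cdot\rangle_\tau$. By (7), the vector $(v,0)$ is $d\omega$-orthogonal to the tangent space of $\Lambda$ at every point of $F$. It is therefore tangent to $\Lambda$ there. Since its $\beta$-component is zero, it is tangent to $F$. So $F$ contains a segment $(u+tv,\beta)$, which gives a power arc in a fibre of $\mathcal N$. This is a contradiction. $\square$

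We now attach such sets $\mathcal N$ to problem (2). Let $S$ be an index set for which
$$\mathcal X_S=\{z\in\mathbb F^S:\|A_Sz-b\|_q\le\varepsilon\}$$
is nonempty. For $w\in(0,\infty)^S$, let $z_S(w)$ be the unique minimizer of $\sum_iw_i|z_i|^2$ on the closed convex set $\mathcal X_S$. Define
$$\mathcal N_S=\{(x,\tau)\in(0,\infty)^S\times(0,\infty)^S:\ |z_S(\tau/x^2)|=x\}. \tag{8}$$
This set is semialgebraic when $q$ is rational.

**Lemma 6.** *The form $\omega$ vanishes along every $C^1$ curve in $\mathcal N_S$. Moreover, if $X$ is optimal for $(P_p)$ and has support $S$, then:*

(i) *$X_S=z_S(|X_S|^{p-2})$. Thus $|X|$ and $p$ determine $X$, and $(|X_S|,|X_S|^p)\in\mathcal N_S$.*

(ii) *$|S|\le2m$, and $A_S$ is injective when $\mathbb F=\mathbb R$.*

*Proof.* Let $(x(t),\tau(t))$ be a $C^1$ curve in $\mathcal N_S$, and put $w=\tau(t_0)/x(t_0)^2$. Every $x(t)$ is the modulus vector of a point of $\mathcal X_S$. Hence $\sum_iw_ix_i(t)^2$ is least at $t_0$. Differentiating gives $\sum_i\tau_ix_i'/x_i=0$ there.

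For (i), put $w=|X_S|^{p-2}$. For $z\in\mathcal X_S$, optimality and concavity of $t\mapsto t^{p/2}$ give
$$0\le\|z\|_p^p-\|X\|_p^p\le\frac p2\sum_{i\in S}w_i\bigl(|z_i|^2-|x_i|^2\bigr).$$

For (ii), suppose that $\sum_{i\in S}c_ix_i\alpha_i=0$ with real $c\ne0$. The points with entries $x_i(1+tc_i)$ are feasible, and their objective has negative second derivative at $t=0$. This contradicts optimality. So the vectors $x_i\alpha_i$, $i\in S$, are linearly independent over $\mathbb R$. $\square$

**Lemma 7.** *No fibre of $\mathcal N_S$ contains a power arc in either of these cases:*

(a) *$q=2$;*

(b) *$\mathbb F=\mathbb R$, $A_S$ is injective, and $q=a/c>1$ in lowest terms with $a$ even.*

*Proof.* Suppose that $(xe^{tv},\tau)\in\mathcal N_S$ for small $|t|$, with $v\ne0$. For all real $t$ put
$$w(t)=\tau/(xe^{tv})^2,\qquad z(t)=z_S(w(t)).$$

(a) We first show that $z_S$ is analytic on all of $(0,\infty)^S$. Write $W=\operatorname{diag}(w)$.

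If the distance from $b$ to the range of $A_S$ equals $\varepsilon$, then $\mathcal X_S$ is an affine subspace with direction $\ker A_S$. In this case $z=z_S(w)$ if and only if
$$A_S^*(A_Sz-b)=0,\qquad Wz=A_S^*y\quad\text{for some }y\in\mathbb F^m. \tag{9}$$
A positive definite quadratic form is being minimized on a fixed affine space, so $z_S$ is rational in $w$ without poles.

If the distance is less than $\varepsilon$, Slater's condition holds. Since $0\notin\mathcal X_S$, we have $z=z_S(w)$ if and only if
$$Wz+\mu A_S^*(A_Sz-b)=0,\qquad\|A_Sz-b\|_2^2=\varepsilon^2\quad\text{for some }\mu>0. \tag{10}$$
In real coordinates, the Jacobian in $(z,\mu)$ is the positive definite matrix $W+\mu A_S^*A_S$ bordered by nonzero multiples of $A_S^*(A_Sz-b)=-Wz/\mu\ne0$. It is nonsingular, and the implicit function theorem gives analyticity.

The identities $|z_i(t)|^2=x_i^2e^{2tv_i}$ therefore extend from small $t$ to all real $t$. Hence there is a sequence along which $\|z(t)\|_2\to\infty$ and $z(t)/\|z(t)\|_2\to h\ne0$. As $A_Sz(t)$ is bounded, $A_Sh=0$.

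Translation by real multiples of $h$ preserves $\mathcal X_S$. Minimality of $z(t)$ thus gives
$$0=\operatorname{Re}\sum_iw_i(t)\overline{z_i(t)}\,h_i=\operatorname{Re}\sum_{h_i\ne0}\frac{\tau_ih_i}{z_i(t)}.$$
Multiply by $\|z(t)\|_2$ and pass to the limit. We obtain $\sum_{h_i\ne0}\tau_i=0$, which is impossible.

(b) We have $\|A_Sz(t)-b\|_q=\varepsilon$, since otherwise $z(t)$ could be scaled toward zero. There are finitely many sign vectors. So for one sign vector $\sigma$, the entire functions $r_j(t)=(A_S(\sigma xe^{tv})-b)_j$ satisfy $\sum_j|r_j(t)|^q=\varepsilon^q$ on an interval $J$. Discard those $r_j$ that vanish identically. After shrinking $J$ and changing signs, the others are positive on $J$.

Let $\zeta\in\mathbb C$ be a zero of one of them, and let $\nu_j\ge0$ be the order of $r_j$ at $\zeta$. Continue the identity along a loop based at $t_0\in J$ that winds once around $\zeta$ and around no other zero. This gives
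$$\sum_je^{2\pi iq\nu_j}r_j(t_0)^q=\varepsilon^q=\sum_jr_j(t_0)^q.$$
By positivity every $q\nu_j$ is an integer, so $c$ divides $\nu_j$.

Consequently $r_j=h_j^c$, where $h_j$ is entire and positive on $J$, hence real on $\mathbb R$. The identity $\sum_jh_j^a=\varepsilon^q$ holds on all of $\mathbb R$. Since $a$ is even, every $h_j$, and thus every $r_j$, is bounded on $\mathbb R$. Injectivity of $A_S$ then makes $xe^{tv}$ bounded on $\mathbb R$, contrary to $v\ne0$. $\square$

For two index sets $S,S'$, let $E(S,S')$ be the set of real $p$ for which there exist $x,y$, not permutations of each other, with
$$(x,x^p)\in\mathcal N_S,\qquad(y,y^p)\in\mathcal N_{S'},\qquad\sum_ix_i^p=\sum_jy_j^p. \tag{11}$$

**Theorem 8.** *If $S$ and $S'$ both satisfy a hypothesis of Lemma 7, then $E(S,S')$ is finite.*

*Proof.* The set is definable. If it were infinite, Lemma 1(b) would give an open interval on which $x$ and $y$ in (11) can be chosen analytically in $p$. Both curves are rigid by Lemmas 6 and 7 and Theorem 5. Theorem 4 makes them permutations of each other, a contradiction. $\square$

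Let $E$ be the set of $p\in(0,1)$ for which $(P_p)$ has two optimal solutions that are not absolute value permutations of each other. This set can be nonempty. In [1, Example 2] the optimal vertex changes between $p=0.8$ and $p=0.95$, which forces a tie in between.

**Corollary 9.** *There is a finite set $Q_{m,n}$ as described in* (R) *such that, in cases* (E) *and* (R)*, the set $E$ is finite for all $A$, $b$, and $\varepsilon$.*

*Proof.* By Lemma 6, $E$ is contained in the union of the sets $E(S,S')$ over supports $S,S'$ of optimal solutions. Theorem 8 and Lemma 6(ii) settle case (E). They also settle real data when $q>1$ is a fraction with even numerator in lowest terms.

For real data and $q\in\{1,\infty\}$, strict concavity makes every optimal solution a vertex of the intersection of $\mathcal X$ with an orthant, as in [4]. There are finitely many such vertices. If two of them are not absolute value permutations, the difference of their values is a nonzero exponential sum in $p$, which has finitely many real zeros. So $E$ is finite.

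Let $Q_{m,n}$ be the set of $q\in(1,\infty)$ for which $E$ contains an open interval for some real data of size $m\times n$. This set is definable, and it misses the dense set of fractions with even numerator. By Lemma 1(b) it is finite. For $q\notin Q_{m,n}$, the definable set $E$ contains no open interval and is therefore finite. $\square$

**Theorem 10.** *In case* (E)*, $|E|\le2^{Cm^2}n^{4m}$ for an absolute constant $C$.*

*Proof.* Fix supports $S,S'$ of optimal solutions. Each has size at most $2m$. For $S$ introduce variables $u\in\mathbb R^S$ and $z\in\mathbb F^S$, together with the multiplier of whichever of (9) and (10) applies. In (10) write $\mu=\nu^2$ with $\nu$ real. Put
$$g_i=e^{2u_i},\qquad w_i=e^{(p-2)u_i}.$$
Impose $|z_i|^2=g_i$ and the equations in (9) or (10). They exclude $\nu=0$, which would force $z=0$. They are solvable for given $(p,u)$ exactly when $(e^u,e^{pu})\in\mathcal N_S$.

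Do the same for $S'$ with primed variables. Add one more real variable $\eta$ and the equations
$$\sum_ig_iw_i=\sum_ig_i'w_i',\qquad
\eta\sum_{j=1}^{2m}\Bigl(\sum_ig_i^j-\sum_i(g_i')^j\Bigr)^2=1. \tag{12}$$
By Newton's identities, the second equation is solvable for $\eta$ exactly when $g$ and $g'$ are not permutations of each other. The zero set of the whole system thus projects onto $E(S,S')$ on the $p$-axis.

That projection is finite by Theorem 8, so $p$ is constant on each connected component of the zero set. The system has at most $16m+2$ real variables, at most $8m$ exponentials, and degree at most $4m+1$. Lemma 1(c) gives $|E(S,S')|\le2^{Cm^2}$. There are at most $n^{4m}$ pairs of nonempty index sets of size at most $2m$. $\square$

**Theorem 11.** *For either field and every $q\in[1,\infty]$, all optimal solutions to $(P_p)$ solve $(P_0)$ when $p$ is sufficiently small.*

*Proof.* Let $X^*$ solve $(P_0)$, and put $k=\|X^*\|_0$. For an index set $H$ let $d_H=\min_z\|A_Hz-b\|_q$. Choose $\rho>0$ such that $d_H>\varepsilon+\rho$ whenever $d_H>\varepsilon$. Put $K=\sum_i\|\alpha_i\|_q$ and $r=\min\{1,\rho/K\}$.

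If a feasible point has all entries outside $H$ of modulus at most $r$, then $d_H\le\varepsilon+\rho$. Hence $d_H\le\varepsilon$ and $|H|\ge k$. In particular, every feasible point has at least $k$ entries of modulus greater than $r$.

Let $X$ be optimal, and let $H$ index its $k$ entries of largest modulus. Let $\delta$ be the largest modulus outside $H$, with $\delta=0$ if there is no other entry. Then
$$\delta^p\le\|X^*\|_p^p-kr^p,$$
and the right side tends to $0$ with $p$. For small $p$ we thus have $\delta\le r$, so $\mathcal X_H\ne\emptyset$. The matrix $A_H$ is injective, since otherwise a move along its kernel would produce a feasible point with fewer than $k$ nonzero entries.

The vector $X_H$ therefore lies in the compact set $\{z:\|A_Hz-b\|_q\le\varepsilon+K\}$, and it violates the constraint by at most $K\delta$. On this set apply Lemma 1(d) to the distance from $\mathcal X_H$ and the constraint violation. We obtain $z\in\mathcal X_H$ with $\|z-X_H\|_\infty\le C_1\delta^\theta$. The constants $C_1,\theta>0$ can be chosen for all of the finitely many $H$ at once.

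Since $|x_i|>r$ on $H$, optimality and concavity give
$$\delta^p\le\|z\|_p^p-\|X_H\|_p^p\le\frac{kpC_1}{r}\,\delta^\theta. \tag{13}$$
As $\delta\le1$, this forces $\delta=0$ once $p<\min\{\theta,r/(kC_1)\}$. $\square$

**Theorem 12.** *In cases* (E) *and* (R) *there are points $0=t_0<t_1<\dots<t_N=1$, with $N$ bounded in terms of $m,n$ alone, with the following properties. On each interval $(t_{j-1},t_j)$, the optimal solutions to $(P_p)$ are the values of finitely many analytic curves. Each curve has a fixed support, and at each $p$ their values are absolute value permutations of one another. On $(0,t_1)$ they solve $(P_0)$. If $\mathbb F=\mathbb R$ and $\varepsilon=0$, the curves are constant.*

*Proof.* The set of tuples $(q,A,b,\varepsilon,p,X)$ with $0<p<1$ and $X$ optimal is definable. The case $q=\infty$ is treated as a separate family. With the coordinates in this order, take an analytic cell decomposition compatible with this set, with the condition $p\in E$, and with the conditions $x_i=0$.

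Fixing $(q,A,b,\varepsilon)$ gives a decomposition of $(p,X)$-space whose number of cells is bounded in terms of $m,n$. Let $t_1,\dots,t_{N-1}$ be its division points in $(0,1)$ on the $p$-axis. By Corollary 9, none of the resulting open intervals meets $E$.

For $p\notin E$, the optimal solutions have at most $n!$ modulus vectors. By Lemma 6(i) there are at most $n!$ optimal solutions. The cells of the optimal set over each open interval are therefore graphs of analytic maps, and their supports are fixed by compatibility.

The number of nonzero entries along each curve is constant, so on $(0,t_1)$ it is minimal by Theorem 11. For real data and $\varepsilon=0$, Lemma 6(ii) shows that an optimal solution is determined by its support. $\square$

## 3. Conclusion

For every feasible real or complex system with a Euclidean noise bound, the optimal solution to $(P_p)$ is unique up to absolute value permutation outside a finite set of exponents in $(0,1)$. The size of that set is bounded explicitly in terms of the dimensions alone. Below a positive constant the optimal solutions are sparsest, are unique in this sense, and depend analytically on $p$. For real data of a given size, the qualitative statements extend to all but finitely many $l_q$ noise norms. They do not all extend to arbitrary semialgebraic norms, for which uniqueness can fail at every $p$.

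Two questions remain open. We give no lower bound for $t_1$ in terms of the data, and we do not know whether $Q_{m,n}$ is always empty.

## References

[1] H. Li, J. Peng, and S. Yue, "The sparsity of underdetermined linear system via $l_p$ minimization for $0<p<1$," *Mathematical Problems in Engineering*, vol. 2015, Article ID 584712, 2015.

[2] G. M. Fung and O. L. Mangasarian, "Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$," *Journal of Optimization Theory and Applications*, vol. 151, pp. 1–10, 2011.

[3] J. Peng, S. Yue, and H. Li, "NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing," arXiv:1501.02018, 2015.

[4] L. Yang, X. Chen, and S. Xiang, "Sparse solutions of a class of constrained optimization problems," *Mathematics of Operations Research*, vol. 47, 2022; arXiv:1907.00880.

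[5] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.

[6] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bulletin of the London Mathematical Society*, vol. 42, pp. 917–922, 2010.

[7] J. Harrison, "Additive relations in irrational powers," arXiv:2512.04081, 2025.

[8] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm," *IEEE Transactions on Signal Processing*, vol. 45, pp. 600–616, 1997.

[9] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[10] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, pp. 19–56, 1994.

[11] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

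[12] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[13] A. Gabrielov and N. Vorobjov, "Complexity of computations with Pfaffian and Noetherian functions," in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, pp. 211–250, Kluwer, 2004.

[14] C. Miller, "Expansions of the real field with power functions," *Annals of Pure and Applied Logic*, vol. 68, pp. 79–94, 1994.
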